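# Recovering a Union of Subspaces from Quantized Measurements: Polynomial-Time Algorithms and Matching Low-Degree Bounds for $n\le pm$

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $m\times n$ matrix whose columns lie in $p$ subspaces of dimension $d$ can be estimated from noisy, quantized and corrupted entries even when it has full rank. The known guarantee, however, concerns the global minimizer of a nonconvex program. This paper asks how much noise an efficient method can tolerate when $pd\le n\le pm$. Entries and corruptions are bounded by one, the noise is Gaussian or logistic with scale $\sigma\ge1$, and one quantization boundary is within $\sigma$ of zero. Let**
$$T=\min\Big\{\frac n{pd},\ \max\Big\{\sqrt{\frac md},\ \sqrt{\frac md}\Big(\frac n{p^2}\Big)^{1/4},\ \frac{\sqrt{mn}}{pd}\Big\}\Big\}.$$
**If $\sigma^2$ is below $T$ by a polylogarithmic factor and $o(mn)$ entries are corrupted, a polynomial-time algorithm has vanishing mean squared error. The subspaces, the points in them and the cluster sizes are arbitrary. If $\sigma^2$ is above $T$ by a polylogarithmic factor, estimators of polylogarithmic degree are asymptotically no better than the zero matrix in the worst case. The middle regime has no counterpart for low-rank matrices or for subspaces of dimension one.**

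***Index Terms*—quantization, union of subspaces, matrix recovery, statistical–computational gap, low-degree estimators.**

## I. Introduction

Sensors often report their readings after adding noise and rounding the result to a few levels. This saves bandwidth and hides individual values. An operator who collects many such records can still estimate them if they share a low-dimensional structure. For low-rank matrices, this is well understood [2]–[4].

Wang, Wang and Xiong [1] extended the problem to the union-of-subspaces (UoS) model, in which each column lies in one of $p$ unknown subspaces of dimension $d$. They bound the mean squared error of a constrained likelihood estimator by $O(d/m)$, whereas low-rank methods give $O(pd/m)$. Their bound concerns a global minimizer of a nonconvex program and assumes that this minimizer itself has a balanced UoS structure. Their algorithm is shown to reach a critical point. This leaves open how much of the benefit of the UoS model an efficient algorithm can obtain.

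We answer this question in terms of the largest tolerable noise, up to logarithmic factors. The answer covers $pd\le n\le pm$, that is, an average of between $d$ and $m$ points per subspace. The upper end is the sample size at which the analysis of [1] begins. Beyond it, more columns no longer raise the statistical noise threshold.

We give polynomial-time algorithms that work up to the threshold $T$ for every bounded UoS matrix. They need no separation between subspaces and no distribution on the points. We also prove that low-degree estimators fail above $T$. This is the standard form of evidence for computational hardness in estimation [9], although it is not a lower bound against all polynomial-time algorithms.

The main algorithmic difficulty is the range $p^2<n<p^2d^2$. There, both pairwise inner products and principal components fall short, and fourth-order statistics are needed. For arbitrary data, these statistics need not reveal the clusters. Our method avoids identifying them. It estimates the outer products of the columns in a weak norm, and then extracts a denoiser for each column by duality.

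Section II gives the model and reviews earlier work. Section III contains the main theorems, and Section IV the algorithms. Section V concludes. The Appendix proves the supporting lemmas.

## II. Problem Formulation and Related Work

### A. Mathematical model

Throughout, $d\le m$ and $pd\le n$. Let $\mathcal L$ be the set of $m\times n$ matrices with entries in $[-1,1]$ whose columns lie in a union of $p$ subspaces of dimension at most $d$. The data matrix is $L^*\in\mathcal L$. The corruption matrix $E^*$ is fixed, has entries in $[-1,1]$, and has at most $s$ nonzero entries. As in [1], one observes
$$Y_{ij}=\mathcal Q(L^*_{ij}+E^*_{ij}+\sigma N_{ij}).\tag{1}$$
Here $\mathcal Q$ is a quantizer with finitely many known boundaries, and $\sigma\ge1$. The $N_{ij}$ are independent standard normal or standard logistic variables with distribution function $\Phi$. The algorithms know $p,d,\sigma$ and $\Phi$. They do not need $s$.

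**Assumption 1.** Some boundary $\omega$ of $\mathcal Q$ satisfies $|\omega|\le\sigma$.

The error of an estimator is
$$\mathrm{Err}(\hat L)=\mathbb E\|\hat L-L^*\|_F^2/(mn).$$
The zero matrix has error at most one. We study the following problem.

**(P)** *For which $\sigma$ can an efficient estimator make the error vanish for every $L^*\in\mathcal L$?*

**Definition 1.** *An estimator has **degree** at most $D$ if each of its entries is a sum of functions, each depending on at most $D$ entries of $Y$.*

This is the coordinate degree of [13]. The class contains all polynomials of degree $D$ in any entrywise transform of $Y$.

We write $\ell=\log(3mn)$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The norms $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_1$ of a matrix are the operator, nuclear and entrywise $\ell_1$ norms.

### B. Motivation

In the privacy applications of [1], [4], the noise level is a design choice. With logistic noise, changing one data entry changes each output probability by a factor of at most $e^{2/\sigma}$. Problem (P) thus asks how strongly each reading can be masked while the operator can still recover the data in reasonable time.

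### C. Related work

Low-rank likelihood methods [2]–[4], applied with rank $pd$, have guarantees for $\sigma^2\ll\min(m,n)/(pd)$. One-bit clustering of two-component mixtures is studied in [15].

For unquantized data, sparse subspace clustering [5] was analyzed under noise in [6], [7]. Thresholding of inner products [8] tolerates $\sigma^2$ of order $\sqrt{m/d}$, up to logarithms, in our normalization. These results recover cluster labels. They require separated subspaces and well-spread points.

Schramm and Wein [9] introduced cumulant bounds for low-degree estimation. The closest lower bound to ours is that of Even, Giraud and Verzelen [10] for clustering spherical Gaussian mixtures. Its two computational terms correspond to our first and third regimes with $d=1$. Carpentier and Verzelen [11] found a further regime for such mixtures at larger sample sizes. Our proof uses the cumulants of [9], a dual certificate in the style of [12], and the law of total cumulance as in [10]. Low-degree predictions can fail, and [14] gives an example involving nearly noiseless subspaces.

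Our algorithms borrow several tools: polynomial lifting [16], the $k$-means relaxation [17], approximation in a weak norm [18], the Fantope [19], the perspective relaxation of rank [20], jointly sparse and low-rank self-representation [21], and cloning of observations [22].

## III. The Noise Threshold

Define
$$T_0=\min\Big\{\frac n{pd},\frac md\Big\},\quad T_1=\sqrt{\frac md},\quad T_2=\sqrt{\frac md}\Big(\frac n{p^2}\Big)^{1/4},\quad T_3=\frac{\sqrt{mn}}{pd},$$
$$T_+=\max\{T_1,T_2,T_3\},\qquad T=\min\{T_0,T_+\}.\tag{2}$$
For $n\le pm$ we have $T_0=n/(pd)$. The three regimes are as follows.

| Range of $n$ | $T_+$ | Information used |
|---|---|---|
| $n\le p^2$ | $T_1$ | inner products of pairs of columns |
| $p^2\le n\le p^2d^2$ | $T_2$ | averages of squared inner products |
| $n\ge p^2d^2$ | $T_3$ | principal components, then pairs |

**Theorem 1.** *Suppose that Assumption 1 holds and $n\le pm$. There is a randomized polynomial-time estimator such that, for all $L^*$ and $E^*$ in the model of Section II-A,*
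$$\mathrm{Err}(\hat L)\lesssim \ell\,\Big(\frac{\sigma^2}{T}\Big)^{1/3}+\frac s{mn}.$$

*Proof:* We choose among the algorithms of Section IV. Put $\rho=\sigma^2/T$, and note that $T_1^2\ge T_0\ge T$. If $\rho>1$, return zero.

If $n\le m$, the second bound of Theorem 3 suffices, because $\sigma/T_1\le\sqrt\rho$. If $y:=\sigma^2/T_1\le\rho^{1/3}$, the first bound of Theorem 3 suffices. This covers $n\le p^2$, where $y\le\rho$.

It remains to treat $n>\max(m,p^2)$ and $y>\rho^{1/3}$. Then
$$\sigma^{-2}=\frac{\sigma^2}{T_1^2y^2}\le\rho^{1/3}.$$
Also $p^2<n\le pm$ implies $n\le m^2$. If $n\le p^2d^2$, apply Theorem 4. Otherwise $T\le T_3$, and we apply Theorem 5. Its additional term satisfies
$$pd/m\le p^2d/n=(T_1/T_3)^2\le(\rho/y)^2\le\rho^{4/3}.\qquad\blacksquare$$

**Theorem 2.** *Let $E^*=0$, and let $\mathcal Q$ and $n\ge pd$ be arbitrary. For every $a\in(0,1]$ there is a distribution on matrices in $\mathcal L$ with entries $\pm a$ under which every estimator of degree at most $D\ge1$ has average error at least*
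$$a^2\big(1-CD^{24}a^2T/\sigma^2\big),\tag{3}$$
*where $C$ is absolute. If $T=T_0$, then (3) with $D=1$ holds for all estimators.*

Optimizing $a$ shows that the worst-case error at degree $D$ is $\gtrsim\min\{1,\sigma^2/(D^{24}T)\}$.

*Proof:* Let $f_\pm$ be the law of $\mathcal Q(\pm a+\sigma N_{11})$, and set
$$\vartheta=\tfrac14\max\{\chi^2(f_+\|f_-),\chi^2(f_-\|f_+)\}.$$
Quantization cannot increase a $\chi^2$-divergence, so $\vartheta\lesssim a^2/\sigma^2$.

*The case $T=T_0$.* If $T_0=n/(pd)$, split the columns into $pd$ nearly equal groups. Let each row be constant on each group, with independent uniform values $\pm a$. If $T_0=m/d$, do the same with $d$ groups of rows. Both matrices belong to $\mathcal L$.

Each sign affects at most $2T_0$ observations. If $P_\pm$ are their two possible joint laws, the posterior mean of the sign has second moment
$$\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le \mathrm{KL}(P_+\|P_-)\le8T_0\vartheta .$$
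This proves the claim for all estimators.

*The case $T=T_+\le m/d$.* Draw the following independently and uniformly:

- a label $k_j\in[p]$ and a vector $c_j\in\{\pm1\}^d$ for each column $j$;
- a sign $u_{ki}$ and a color $\xi_{ki}\in[d]$ for each label $k$ and row $i$.

Set $L^*=aX$, where
$$X_{ij}=u_{k_ji}\,c_j(\xi_{k_ji}).\tag{4}$$
Columns with label $k$ lie in the span of the $d$ vectors $(u_{ki}\mathbf 1_{[\xi_{ki}=b]})_i$, $b\in[d]$. Hence $L^*\in\mathcal L$. By symmetry, it suffices to consider estimation of $X_{11}$.

For $\alpha\subseteq[m]\times[n]$, let $\kappa_\alpha$ be the joint cumulant of $X_{11}$ and $(X_e)_{e\in\alpha}$. By Lemma 5, it is enough to bound $\sum_{|\alpha|\le D}\vartheta^{|\alpha|}\kappa_\alpha^2$.

Let $\bar\alpha$ be the bipartite multigraph formed by $\alpha$ and an extra edge $(1,1)$. Suppose that it has $t$ edges, $w$ rows and $v$ columns. Call a nonempty set of edges *even* if all its vertex degrees are even. By Lemma 6, if $\kappa_\alpha\ne0$, then $\bar\alpha$ is connected and has a partition into even parts such that
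$$|\kappa_\alpha|\le t^{5t}p^{1-v}\prod_l d^{1-w_l}.$$
Here part $l$ has $2g_l$ edges, $w_l\le g_l$ rows and $v_l\le g_l$ columns.

Put $\nu=\max(1,n/p^2)$ and $\eta=\vartheta T$. The inequality $T_3\le m/d$ gives $\nu\le m$. The inequalities $T_2\le m/d$ and $T\ge1$ give $\nu\le T^2$.

A spanning tree shows that $v+w-1\le\sum_l(w_l+v_l-1)$. Since $\sum_lw_l\ge w$ and $1\le\nu\le m$, it follows that
$$m^w\nu^{v-1}\le\prod_l m^{w_l}\nu^{g_l-1}.$$

Up to relabeling of the rows and columns other than the first, there are at most $t^{2t}$ graphs with $t$ edges. Each arises from at most $m^{w-1}n^{v-1}$ sets $\alpha$. These sets together contribute at most
$$\frac{t^{10t}}{\vartheta m}\prod_l\psi_l,\qquad\text{where }\ \psi_l=\vartheta^{2g_l}m^{w_l}d^{2-2w_l}\nu^{g_l-1}.\tag{5}$$
If $w_l\ge2$, then
$$\psi_l=\frac{\vartheta^4m^2\nu}{d^2}\Big(\frac{\vartheta^2m\nu}{d^2}\Big)^{w_l-2}(\vartheta^2\nu)^{g_l-w_l}\le\eta^{2g_l}.$$
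Here we used $m^2\nu/d^2=\max(T_1,T_2)^4$, $m\nu/d^2\le\max(T_1,T_3)^2$ and $\nu\le T^2$.

A part with $w_l=1$ must be the doubled edge $(1,1)$. If it is present, it satisfies $\psi_l/(\vartheta m)=\vartheta\le\eta$. If it is absent, we use $1/(\vartheta m)\le1/\eta$. In both cases (5) is at most $t^{10t}\eta^{t-1}$. Since $\kappa_\emptyset=0$,
$$\sum_{|\alpha|\le D}\vartheta^{|\alpha|}\kappa_\alpha^2\le\sum_{t=2}^{D+1}t^{12t}\eta^{t-1}\le2(D+1)^{24}\eta$$
whenever $(D+1)^{24}\eta\le1/2$. Otherwise (3) is trivial for large enough $C$. ∎

The theorems have the following consequences.

**(1) Location of the gap.** Exhaustive search works up to $T_0$, apart from a logarithm (Proposition 1). For $n\le pm$, we have $T=T_0$ exactly when
$$n\le\max\{m,\ p\sqrt{md},\ (mpd)^{2/3}\}.$$
In this range, polynomial time reaches the statistical threshold up to logarithms. When $n$ is polynomially larger, low-degree estimators do not.

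**(2) The gain over low-rank methods.** Let $n=pm$ and $m\ge pd^2$. The low-rank guarantees reach $\sigma^2\approx m/(pd)$, and exhaustive search reaches $m/d$. Here $T=m/(d\sqrt p)$. Of the factor $p$ offered by the UoS model, a factor $\sqrt p$ is available in polynomial time, and low-degree estimators obtain no more.

**(3) The middle regime.** Let $p=d=\sqrt m$ and $n=pm$, so that $L^*$ may have full rank. Then $T_1=T_3=m^{1/4}$, while $T=m^{3/8}$ and $T_0=m^{1/2}$.

**(4) The error rate with many subspaces.** For $n\le p^2$, Theorems 2 and 3 match in the error itself, up to logarithms, at polylogarithmic degree. This does not need $n\le pm$. For example, with constant $\sigma$, no corruptions and $pm\le n\le p^2$, the rate is $\sqrt{d/m}$. This is the square root of the rate $d/m$ in [1].

## IV. Algorithms for Data Recovery

The algorithms use one bit per entry. Let $W_{ij}=1$ if the argument of $\mathcal Q$ in (1) exceeds $\omega$, and let $W_{ij}=-1$ otherwise.

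Every program below is convex, has polynomial size, and can be solved to any fixed additive accuracy in polynomial time. Additive accuracy one changes only the constants, so the proofs use exact solutions.

### A. A convex self-expressive likelihood

Let
$$\mathcal P=\{P\in\mathbb R^{n\times n}:\ 0\preceq P\preceq I,\ \operatorname{tr}P\le pd,\ \|P\|_1\le n\sqrt d\}.$$
Let $P^*$ be block diagonal along the true clusters, with each block the projector onto the row space of that cluster. A block of size $n_k$ has Frobenius norm at most $\sqrt d$, hence $\ell_1$ norm at most $n_k\sqrt d$. Thus $P^*\in\mathcal P$ and $L^*=L^*P^*$.

Let $c_0>0$ be the minimum of $(-\log\Phi)''$ on $[-2,2]$, and define
$$f(L)=-\frac{2\sigma^2}{c_0}\sum_{i,j}\log\Phi\big(W_{ij}(L_{ij}-\omega)/\sigma\big).$$
Then $f(L)-\|L\|_F^2$ is convex on $[-1,1]^{m\times n}$.

> **Algorithm 1.** Return the matrix $\hat L$ from a solution $(\hat L,\hat P,\hat\Omega)$ of
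> $$\min\ f(L)-\|L\|_F^2+\operatorname{tr}\Omega\quad\text{s.t. }\ |L_{ij}|\le1,\ \ P\in\mathcal P,\ \ \begin{bmatrix}P&L^T\\L&\Omega\end{bmatrix}\succeq0 .$$

**Theorem 3.** *Under Assumption 1, for every $n\ge pd$, Algorithm 1 satisfies*
$$\mathrm{Err}(\hat L)\lesssim\frac{\sigma^2pd}n+\frac{\ell\sigma^2}{T_1}+\frac s{mn}.$$
*If $n\le m$, the middle term may be replaced by $\ell\sigma/T_1$.*

*Proof:* Put $\Delta=\hat L-L^*$ and $R=\operatorname{tr}\hat\Omega-2\langle\hat L,L^*\rangle+\|L^*\|_F^2$. Since $\hat P\preceq I$, we have $\hat\Omega\succeq\hat L\hat L^T$, and so $R\ge\|\Delta\|_F^2$. The point $(L^*,P^*,L^*L^{*T})$ is feasible. Optimality and strong convexity give
$$R\le-\langle\nabla f(L^*),\Delta\rangle=\langle Z+Z_0,\Delta\rangle,\tag{6}$$
where $Z_0=-\mathbb E\nabla f(L^*)$ and $Z$ has independent centered entries of size $O(\sigma)$.

The score has mean zero at uncorrupted entries. A corruption changes the law of $W_{ij}$ by $O(1/\sigma)$. Hence $\|Z_0\|_F^2\lesssim s$.

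The semidefinite constraint gives $\operatorname{tr}\hat\Omega-2\langle\hat L,M\rangle+\langle M^TM,\hat P\rangle\ge0$ for every $M$. Taking $M=L^*+2Z$ and using $\hat P\preceq I$ yields
$$\langle Z,\Delta\rangle\le R/4+\langle Z^TZ,\hat P\rangle-\langle L^{*T}Z,I-\hat P\rangle .$$
Also $\langle Z_0,\Delta\rangle\le R/4+\|Z_0\|_F^2$. By (6) and Lemma 1 with $\Pi=I$,
$$\mathbb ER\lesssim\sigma^2(mpd+n\ell\sqrt{dm})+\sigma n\ell\sqrt{dm}+s.$$
If $n\le m$, use instead $\langle Z^TZ,\hat P\rangle\le pd\|Z\|^2$ and $\mathbb E\|Z\|^2\lesssim\sigma^2m$. ∎

For comparison, we record the standard bound for exhaustive search.

**Proposition 1.** *Under Assumption 1, a minimizer of $f$ over $\mathcal L$ has error $\lesssim\ell\sigma^2/T_0+s/(mn)$.*

*Proof:* As in (6), $\|\Delta\|_F^2\le\langle Z+Z_0,\Delta\rangle$. Listing the labels and rounding orthonormal bases and coefficients gives an $(mn)^{-1}$-net of $\mathcal L$ with log-cardinality $H\lesssim(mpd+nd)\ell$. Let $\zeta$ be the maximum of $|\langle Z,L-L^*\rangle|/\|L-L^*\|_F$ over net points $L\ne L^*$. Hoeffding's inequality gives $\mathbb E\zeta^2\lesssim\sigma^2H$. Since $\langle Z,\Delta\rangle\le\zeta(\|\Delta\|_F+1)+O(\sigma)$, we obtain $\mathbb E\|\Delta\|_F^2\lesssim\sigma^2H+s$. ∎

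### B. Three copies of the data

The other two algorithms have several stages, and each stage needs fresh noise. Independently for each entry, draw a sign with conditional mean $\mathbf 1_{[W_{ij}=1]}-\Phi(-\omega/\sigma)$. Place it in one of three matrices $B^{(1)},B^{(2)},B^{(3)}$, chosen uniformly. Put fair signs in the other two, and discard the record of the choice.

Set
$$\theta=\frac{\Phi'(\omega/\sigma)}{3\sigma}\asymp\frac1\sigma,\qquad M^*=\theta L^*,\qquad h=\frac{C_0m}{\sigma^2},\qquad\delta=\frac1{\sigma^2}+\frac s{mn},$$
where $C_0$ is a large absolute constant. By Lemma 2, given the earlier copies, $B^{(t)}$ has independent entries. Its conditional mean $M^{(t)}$ satisfies
$$|M^{(t)}_{ij}|^2\le h/m,\qquad\|M^{(t)}-M^*\|_F^2\lesssim\delta nh .\tag{7}$$
We construct an estimate $\hat M$ and return $\hat L=\hat M/\theta$. Then $\mathrm{Err}(\hat L)\asymp\mathbb E\|\hat M-M^*\|_F^2/(nh)$.

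Given $r$, let $\Pi$ project onto the top $r$ left singular vectors of $B^{(1)}$, with $\Pi=I$ if $r\ge m$. Write $\bar\Pi=I-\Pi$.

### C. The middle regime

Let $q=\lceil n/p\rceil$ and
$$\mathcal G=\Big\{G\in\mathbb R^{n\times n}:\ G\succeq0,\ \ 0\le G_{ij}\le1/q,\ \ \sum_jG_{ij}\le1\ \text{ for all } i\Big\}.$$
Every $G\in\mathcal G$ has trace at most $p$. We identify a sequence $S=(S_1,\dots,S_n)$ of symmetric $m\times m$ matrices with an $m^2\times n$ matrix. Define
$$\langle S,S'\rangle_G=\sum_{i,j}G_{ij}\langle S_i,S'_j\rangle,\qquad\|S\|_{\mathcal G}^2=\max_{G\in\mathcal G}\langle S,S\rangle_G .$$
This weak norm controls averages over groups of about $n/p$ columns.

Let $\mathcal A$ be the set of sequences $A$ with $0\preceq A_j\preceq I$ and $\operatorname{tr}A_j\le d$ such that
$$\begin{bmatrix}G&A^T\\A&\Omega\end{bmatrix}\succeq0\quad\text{for some }G\in\mathcal G\text{ and some }\Omega\text{ with }\operatorname{tr}\Omega\le4nd .$$
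This constraint gives $y^2\langle S,S\rangle_G+2y\langle A,S\rangle+\operatorname{tr}\Omega\ge0$ for all real $y$. Therefore
$$|\langle A,S\rangle|\le2\sqrt{nd}\,\|S\|_{\mathcal G}\qquad(A\in\mathcal A).\tag{8}$$

> **Algorithm 2.**
> 1. Compute $\Pi$ with $r=\lceil m/T_2\rceil$.
> 2. For each column $b_j$ of $B^{(2)}$, form $F_j=\bar\Pi(b_jb_j^T-I)\bar\Pi$.
> 3. Among sequences with $\|S_j\|_*\le2h$ for all $j$, let $\hat S$ minimize $\max_{G\in\mathcal G}J(S,G)$, where
> $$J(S,G)=\langle F-S,F-S\rangle_G-\sum_jG_{jj}\|F_j\|_F^2 .$$
> 4. Let $\hat A$ maximize $\langle A,\hat S\rangle$ over $\mathcal A$.
> 5. Let column $j$ of $\hat M$ be $(\Pi+\hat A_j\bar\Pi)b'_j$, where $b'_j$ is column $j$ of $B^{(3)}$.

Step 1 sets aside the strongest directions, which would otherwise amplify the noise in $F$. In Step 3, $J$ is convex in $S$ and linear in $G$. The objective and a subgradient are therefore obtained by semidefinite programming.

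**Theorem 4.** *Suppose that Assumption 1 holds, $m\le n\le\min(pm,m^2)$, and $\rho:=\sigma^2/\min(T_0,T_2)\le1$. Then Algorithm 2 satisfies $\mathrm{Err}(\hat L)\lesssim\ell\sqrt\rho+\delta$.*

*Proof:* Condition on $B^{(1)}$. Write $b_j=\mu_j+z_j$, where $\mu_j$ is column $j$ of $M^{(2)}$. Put
$$x_j=\bar\Pi\mu_j,\qquad\zeta_j=\bar\Pi z_j,\qquad\tau=1+\|\bar\Pi M^{(2)}\|^2/n .$$
Then $F=H+U+V$, where
$$H_j=x_jx_j^T-\bar\Pi\operatorname{diag}(\mu_j^2)\bar\Pi,\quad U_j=x_j\zeta_j^T+\zeta_jx_j^T,\quad V_j=\zeta_j\zeta_j^T-\mathbb E\zeta_j\zeta_j^T.$$
The square in $\mu_j^2$ is entrywise. Let $\Xi=U+V$, and let $\Gamma$ be $\Xi^T\Xi$ with its diagonal set to zero. Define
$$\lambda=\frac1q\max_{|I|\le q}\Big\|\sum_{j\in I}V_j\Big\|.$$

*Step 3 estimates $H$ in the weak norm.* The sequence $H$ is feasible, because $\|H_j\|_*\le2h$. For any feasible $S$, put $R=H-S$. Then
$$J(S,G)=\langle R,R\rangle_G+2\langle R,U\rangle_G+2\langle R,V\rangle_G+\langle\Gamma,G\rangle+\sum_jG_{jj}\big(\|\Xi_j\|_F^2-\|F_j\|_F^2\big).$$
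We bound the last four terms uniformly in $S$ and $G$.

- Since $G\succeq0$, we have $2|\langle R,U\rangle_G|\le\frac12\langle R,R\rangle_G+2p\|U\|^2$.
- Each row of $G$ is a convex combination of vectors $\mathbf 1_I/q$ with $|I|\le q$. Since $\|R_i\|_*\le4h$, we have $|\langle R,V\rangle_G|\le4hn\lambda$.
- We have $|\langle\Gamma,G\rangle|\le p\|\Gamma\|$.
- We have $\|\Xi_j\|_F^2-\|F_j\|_F^2=\|H_j\|_F^2-2\langle F_j,H_j\rangle$. Since $\|F_j\|\le m$ and $h\lesssim m$, the last sum is $O(pmh)$.

Comparing $\hat S$ with $H$ now gives
$$\|H-\hat S\|_{\mathcal G}^2\lesssim p\|U\|^2+hn\lambda+p\|\Gamma\|+pmh .$$
By Lemma 4,
$$\mathbb E\|H-\hat S\|_{\mathcal G}^2\lesssim\ell^2p\,(m\sqrt{n\tau}+n\tau+mh).\tag{9}$$

*Step 4 captures the signal.* Let $A_j^*$ project onto the image under $\bar\Pi$ of the true subspace of column $j$. Cut the true clusters into at most $2p$ groups $I$ of size at most $q$, and write $A_I^*$ for the common projector on $I$. Sum, over the groups, the outer products of the vectors
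$$\big(q^{-1/2}\mathbf 1_I,\ q^{1/2}\operatorname{vec}A_I^*\big).$$
The upper left block of the sum lies in $\mathcal G$, and its lower left block is $A^*$. Its lower right block has trace at most $2pqd\le4nd$. Hence $A^*\in\mathcal A$.

By optimality and (8),
$$\langle\hat A,H\rangle\ge\langle A^*,H\rangle-4\sqrt{nd}\,\|H-\hat S\|_{\mathcal G}.$$
Moreover, $\langle\hat A_j,H_j\rangle\le x_j^T\hat A_jx_j$ and $\langle A^*_j,H_j\rangle\ge x_j^TA_j^*x_j-dh/m$. We also have $\sum_jx_j^T(I-A_j^*)x_j\le\|M^{(2)}-M^*\|_F^2$. Together with $(I-\hat A_j)^2\preceq I-\hat A_j$, these give
$$\sum_j\|(I-\hat A_j)x_j\|^2\lesssim\delta nh+ndh/m+\sqrt{nd}\,\|H-\hat S\|_{\mathcal G}.\tag{10}$$

*Step 5 adds little noise.* Let $K_j=\Pi+\hat A_j\bar\Pi$, so that $\|K_j\|\le2$ and $\|K_j\|_F^2\le r+d$. Write $b'_j=\mu_j'+z_j'$, with $\mu'_j$ column $j$ of $M^{(3)}$. Then
$$K_jb'_j-\mu_j=K_jz'_j+K_j(\mu'_j-\mu_j)-(I-\hat A_j)x_j .$$
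Given the first two copies, $\mathbb E\|K_jz_j'\|^2\le r+d$. Combine this with (7), (9) and (10), and average over $B^{(1)}$:
$$\mathrm{Err}(\hat L)\lesssim\delta+\frac{r+d}h+\frac\ell h\Big(\frac{pd}n\,\mathbb E\big[m\sqrt{n\tau}+n\tau+mh\big]\Big)^{1/2}.\tag{11}$$

The matrix $M^{(2)}-M^{(1)}$ has independent, centered, bounded entries, so its expected squared operator norm is $O(n)$. Lemma 3 and $\|M^{(1)}\|_F^2\le nh$ therefore give $\mathbb E\tau\lesssim1+h/r$.

Put $y=m/T_2$. Then $y^2=pdm/\sqrt n\ge pd\ge1$, and so $r\asymp y$. The expression under the square root in (11) is
$$\lesssim y^2\,\mathbb E\tau+hmpd/n\lesssim y^2+yh+hmpd/n .$$
Finally, $y\lesssim\rho h$ and $d\le mpd/n\lesssim\rho h$. Substituting in (11) proves the theorem. ∎

### D. The spectral regime

> **Algorithm 3.**
> 1. Compute $\Pi$ with $r=2pd$, and let $B=B^{(2)}$.
> 2. Let $\hat P$ maximize $\langle B^T\Pi B,P\rangle$ over $\mathcal P$.
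> 3. Set $\hat M=\Pi B\hat P$.

**Theorem 5.** *Suppose that Assumption 1 holds, $m\le n\le pm$, and $\rho:=\sigma^2/T_3\le1$. Then Algorithm 3 satisfies $\mathrm{Err}(\hat L)\lesssim\ell\sqrt\rho+pd/m+\delta$.*

*Proof:* The rank of $M^*$ is at most $pd$. By (7) and Weyl's inequality, the squared singular value of $M^{(1)}$ with index $2pd+1$ is $\lesssim\delta nh/(pd)$. Projecting onto the row space of $M^*$ gives
$$\|\bar\Pi M^*\|_F^2\le2pd\|\bar\Pi M^{(1)}\|^2+2\|M^{(1)}-M^*\|_F^2.$$
By Lemma 3,
$$\mathbb E\|\bar\Pi M^*\|_F^2\lesssim\delta nh+pd\sqrt{mn}+pdnh/m.\tag{12}$$

Condition on $B^{(1)}$, and write $X=\Pi M^{(2)}$ and $Z=B-M^{(2)}$. Optimality of $\hat P$ gives
$$\langle X^TX,I-\hat P\rangle\le\|X(I-P^*)\|_F^2+2\langle X^TZ,\hat P-P^*\rangle+\langle Z^T\Pi Z,\hat P\rangle .$$
The first term on the right is $\lesssim\delta nh$, because $M^*(I-P^*)=0$. Since $0\preceq\hat P\preceq I$,
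$$\|\hat M-X\|_F^2\le2\langle X^TX,I-\hat P\rangle+2\langle Z^T\Pi Z,\hat P\rangle.$$
The rank of $\Pi$ is $\min(m,2pd)$, so Lemma 1 yields
$$\mathbb E\|\hat M-X\|_F^2\lesssim\delta nh+mpd+n\ell d\sqrt p+n\ell\sqrt{dh}.\tag{13}$$

For $m\le n\le pm$, each of $mpd/n$, $d\sqrt p$ and $d$ is at most $pd\sqrt{m/n}\asymp\rho h$. The theorem follows from (7), (12), (13) and
$$\hat M-M^*=(\hat M-X)+\Pi(M^{(2)}-M^*)-\bar\Pi M^*.\qquad\blacksquare$$

## V. Conclusion and Discussions

For $pd\le n\le pm$ and under Assumption 1, every bounded UoS matrix can be recovered in polynomial time from one bit per entry, provided that $\sigma^2=o(T/\ell^3)$ and $s=o(mn)$. Low-degree estimators fail once $\sigma^2$ exceeds $T$ by a polylogarithmic factor.

Several questions remain. For $n>\max(pm,p^2)$, Theorem 2 still holds, but we give no matching algorithm, and [11] suggests that further regimes appear. For $n>p^2$, we determine the noise threshold but not the optimal error below it. Finally, the theorems concern data recovery only. Cluster labels are not identifiable without assumptions on the subspaces.

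## Appendix

### A. Lemmas used in the proofs of Theorems 3–5

We use three standard facts. Let $Z$ be an $m\times n$ matrix with independent centered entries bounded by 2, and let $z_j$ be its columns.

- **(F1)** A linear form in the entries is sub-Gaussian, with norm $\lesssim$ the Euclidean norm of its coefficients. A centered quadratic form is sub-exponential, with norm $\lesssim$ the Frobenius norm of its matrix. These are the Hoeffding and Hanson–Wright inequalities [23].
- **(F2)** For a fixed set $I$, with probability at least $1-2e^{-t}$,
$$\Big\|\sum_{j\in I}(z_jz_j^T-\mathbb Ez_jz_j^T)\Big\|\lesssim\sqrt{|I|(m+t)}+m+t.$$
For a fixed projector $Q$ of rank $k$, $\mathbb E\|ZQ\|^2\lesssim m+k$. Both follow from the usual net argument [23].
- **(F3)** Independent positive semidefinite $k\times k$ matrices $X_i$ satisfy [24]
$$\mathbb E\Big\|\sum_iX_i\Big\|\lesssim\Big\|\sum_i\mathbb EX_i\Big\|+\log(2k)\,\mathbb E\max_i\|X_i\|.$$

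**Lemma 1.** *Let $\Pi$ be a fixed projector of rank $r$, and let $X$ be a fixed matrix with squared column norms at most $b$. Then*
$$\mathbb E\max_{P\in\mathcal P}\langle Z^T\Pi Z,P\rangle\lesssim rpd+n\ell\sqrt{dr},\qquad\mathbb E\max_{P\in\mathcal P}|\langle X^TZ,I-P\rangle|\lesssim n\ell\sqrt{db}.$$

*Proof:* The mean of $Z^T\Pi Z$ is diagonal with entries at most $4r$, so it contributes at most $4rpd$. By (F1), the largest absolute entry of the centered matrix has expectation $\lesssim\ell\sqrt r$. For $X^TZ$, the corresponding bound is $\ell\sqrt b$. Now use $\|P\|_1\le n\sqrt d$ and $\|I-P\|_1\le2n\sqrt d$. ∎

**Lemma 2.** *Given the earlier copies, $B^{(t)}$ has independent entries, and (7) holds.*

*Proof:* Fix an entry, and put $x=L^*_{ij}+E^*_{ij}$. The sign drawn in Section IV-B has mean $3\mu$, where
$$\mu=\tfrac13\big[\Phi((x-\omega)/\sigma)-\Phi(-\omega/\sigma)\big]=\theta x+O(\sigma^{-2}),\qquad|\mu|\le\tfrac13 .$$
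The three copies of this entry have joint law $\frac18(1+\mu(b_1+b_2+b_3))$, independently of the other entries. The mean of $b_t$ given the earlier copies is
$$\frac{\mu}{1+\mu\sum_{t'<t}b_{t'}}=\mu+O(\mu^2).$$
Hence $|M^{(t)}_{ij}-M^*_{ij}|\lesssim\sigma^{-2}+\sigma^{-1}|E^*_{ij}|$, which gives (7). ∎

**Lemma 3.** *Let $n\ge m$ and $M=M^{(1)}$. Let $\lambda_{r+1}$ be the $(r+1)$th largest eigenvalue of $MM^T$, taken as zero if $r\ge m$. Then*
$$\mathbb E\|\bar\Pi M\|^2\lesssim\lambda_{r+1}+\sqrt{mn}+nh/m .$$

*Proof:* Write $B^{(1)}=M+Z$ and $\Sigma=B^{(1)}B^{(1)T}-nI$. Let $Q$ project onto the row space of $M$. For a unit vector $v$,
$$2|v^TMZ^Tv|\le\tfrac12\|M^Tv\|^2+2\|ZQ\|^2.$$
Also $\|\mathbb EZZ^T-nI\|\le nh/m$. Hence
$$\tfrac12MM^T-\varepsilon I\preceq\Sigma\preceq\tfrac32MM^T+\varepsilon I,$$
where $\varepsilon=2\|ZQ\|^2+\|ZZ^T-\mathbb EZZ^T\|+nh/m$.

A unit vector in the range of $\bar\Pi$ satisfies $v^T\Sigma v\le\frac32\lambda_{r+1}+\varepsilon$. It follows that $\|M^Tv\|^2\le3\lambda_{r+1}+4\varepsilon$. Apply (F2) to bound $\mathbb E\varepsilon$. ∎

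**Lemma 4.** *In the proof of Theorem 4, conditionally on $B^{(1)}$,*
$$\mathbb E\lambda\lesssim\ell mp/n,\qquad\mathbb E\|U\|^2\lesssim n\tau+\ell mh,\qquad\mathbb E\|\Gamma\|\lesssim n\tau+\ell^2m\sqrt{n\tau}.$$

*Proof:* Apply (F2) and a union bound over at most $(n+1)^q$ sets. This gives $\mathbb E\lambda\lesssim m/q+\ell\lesssim\ell mp/n$.

Let $A$ be symmetric with $\|A\|_F=1$. Then
$$\sum_j\mathbb E\langle A,U_j\rangle^2\le4\sum_j\|Ax_j\|^2\le4n\tau,$$
and $\mathbb E\langle A,V_j\rangle^2\lesssim1$ by (F1). Since $\|U_j\|_F^2\lesssim mh$, (F3) gives the bound on $U$.

Now regard the $\Xi_j$ as vectors. They are independent and centered, and they satisfy
$$\|\Xi_j\|^2\lesssim m^2,\qquad\Big\|\sum_j\mathbb E\,\Xi_j\Xi_j^T\Big\|\lesssim n\tau .$$
Given $\Xi_i$, and for $j\ne i$, (F1) shows that $\langle\Xi_i,\Xi_j\rangle$ is sub-exponential with norm $\lesssim m(1+\|x_j\|)\lesssim m\sqrt{n\tau}$. Thus
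$$\mathbb E\max_{i\ne j}\langle\Xi_i,\Xi_j\rangle^2\lesssim\ell^2m^2n\tau.$$

We use the usual decoupling argument. Let $D_I$ be the coordinate projector on a uniformly random $I\subseteq[n]$. Then $\Gamma=4\,\mathbb E_I[D_I\Gamma D_{I^c}]$. It therefore suffices to bound $\mathbb E\|\Xi_I^T\Xi_{I^c}\|$ for fixed $I$. Conditioning on $\Xi_{I^c}$ and applying (F3),
$$\mathbb E\|\Xi_I^T\Xi_{I^c}\|^2\lesssim n\tau\,\mathbb E\|\Xi_{I^c}\|^2+\ell\,\mathbb E\max_{i\in I}\sum_{j\notin I}\langle\Xi_i,\Xi_j\rangle^2 .$$
A second use of (F3) gives $\mathbb E\|\Xi_{I^c}\|^2\lesssim n\tau+\ell m^2$.

For the last expectation, condition on $\Xi_I$. Apply (F3) to the diagonal matrices $\operatorname{diag}(\langle\Xi_i,\Xi_j\rangle^2)_{i\in I}$, $j\notin I$. The result is $\lesssim m^2n\tau+\ell^3m^2n\tau$. Altogether,
$$\mathbb E\|\Xi_I^T\Xi_{I^c}\|^2\lesssim(n\tau)^2+\ell^4m^2n\tau.\qquad\blacksquare$$

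### B. Lemmas used in the proof of Theorem 2

**Lemma 5.** *Every function $g(Y)$ of degree at most $D$ satisfies*
$$\mathbb E(g(Y)-X_{11})^2\ge1-\sum_{|\alpha|\le D}\vartheta^{|\alpha|}\kappa_\alpha^2 .$$

*Proof:* Define
$$\varphi_e=\frac{f_+(Y_e)-f_-(Y_e)}{2f_{X_e}(Y_e)},\qquad\Psi=\sum_{|\alpha|\le D}\kappa_\alpha\prod_{e\in\alpha}\varphi_e .$$
Given $X$, the $\varphi_e$ are independent and centered, with variance at most $\vartheta$. Hence $\mathbb E\Psi^2\le\sum_{|\alpha|\le D}\vartheta^{|\alpha|}\kappa_\alpha^2$.

For a function $g_e$ of one entry, write $\mathbb E[g_e(Y_e)\mid X]=a_e+b_eX_e$. Then $\mathbb E[\varphi_eg_e(Y_e)\mid X]=b_e$. Consider $g=\prod_{e\in\beta}g_e(Y_e)$ with $|\beta|\le D$, and write $X^\gamma=\prod_{e\in\gamma}X_e$. We have
$$\mathbb E[\Psi g]=\sum_{\gamma\subseteq\beta}\ \prod_{e\in\gamma}b_e\prod_{e\in\beta\setminus\gamma}a_e\ \sum_{\alpha\subseteq\gamma}\kappa_\alpha\,\mathbb EX^{\gamma\setminus\alpha}.$$
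By the moment–cumulant formula, the inner sum equals $\mathbb E[X_{11}X^\gamma]$. Thus $\mathbb E[\Psi g]=\mathbb E[X_{11}g]$. By linearity, this holds for every $g$ of degree at most $D$. Finally,
$$\mathbb E(g-X_{11})^2=\mathbb Eg^2-2\,\mathbb E[g\Psi]+1\ge1-\mathbb E\Psi^2.\qquad\blacksquare$$

**Lemma 6.** *Under (4), let $\bar\alpha$ have $t$ edges and $v$ columns. If $\bar\alpha$ is disconnected, then $\kappa_\alpha=0$. In general,*
$$|\kappa_\alpha|\le t^{5t}p^{1-v}\max\prod_ld^{1-w_l}.$$
*The maximum is over partitions of $\bar\alpha$ into even parts, where $w_l$ counts the rows of part $l$. It is zero if no such partition exists.*

*Proof:* Different components of $\bar\alpha$ depend on independent row and column variables. This proves the first claim.

Let $\Theta_k=(u_{ki},\xi_{ki})_{i\in[m]}$. Given $\Theta=(\Theta_k)_k$, the columns are independent. For a set $\beta$ of edges in one column,
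$$\mathbb E[X^\beta\mid\Theta]=\frac1p\sum_{k=1}^pg_\beta(\Theta_k).$$
Here $g_\beta(\Theta_k)$ equals $\prod_{(i,j)\in\beta}u_{ki}$ if every color occurs an even number of times among $(\xi_{ki})_{(i,j)\in\beta}$, and it is zero otherwise.

*The power of $p$.* The law of total cumulance writes $\kappa_\alpha$ as a sum, over partitions $\pi$ of the edges, of joint cumulants of conditional cumulants. Only partitions whose blocks lie within single columns contribute. In particular, $|\pi|\ge v$.

Expand each conditional cumulant into conditional moments. This introduces a refinement $\pi'$ of $\pi$. It expresses $\kappa_\alpha$ as a linear combination, with total absolute coefficient at most $t^{2t}$, of terms
$$p^{-|\pi'|}\sum_{k:\pi'\to[p]}\operatorname{Cum}\Big(\prod_{\beta\in\pi',\,\beta\subseteq B}g_\beta(\Theta_{k(\beta)})\ :\ B\in\pi\Big).\tag{14}$$
For each $\beta\in\pi'$, join the block of $\pi$ containing it to the label $k(\beta)$. The $\Theta_k$ are independent, so the cumulant in (14) vanishes unless this graph on the blocks and the used labels is connected.

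The graph has $|\pi'|$ edges. Connectivity therefore allows at most $|\pi'|-|\pi|+1$ labels, and at most $t^tp^{|\pi'|-|\pi|+1}$ maps $k$ contribute. Their total weight in (14) is at most $t^tp^{1-v}$.

*The power of $d$.* Expand each remaining cumulant into moments, with total absolute coefficient at most $t^t$. Factor each moment over the labels. Every resulting term is a product of expectations
$$\mathbb E\prod_{\beta\in\mathcal F}g_\beta(\Theta_1)$$
over families $\mathcal F$ that partition $\pi'$.

Averaging the signs shows that such an expectation vanishes unless every row has even degree in $\bigcup\mathcal F$. In that case, it equals the probability that every $\beta\in\mathcal F$ sees each color an even number of times.

Split this event according to the partition of the rows of $\bigcup\mathcal F$ into color classes. A given partition, with class sizes $w_l$, has probability at most $\prod_ld^{1-w_l}$. If the partition satisfies the event, the edges of $\bigcup\mathcal F$ at each class form an even set.

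Over all families together, there are at most $t^t$ choices of these partitions. Each admissible choice partitions $\bar\alpha$ into even parts. Multiplying the bounds proves the lemma. ∎
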